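\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{model}[theorem]{Model}
\numberwithin{equation}{section}

\title{The Square-Root Rule for Round-to-Nearest Sums of Scaled Logarithms Is Equivalent to the Lindel\"of Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic error analysis predicts a relative error of about $\sqrt{n}u$ for the recursive summation of $n$ positive numbers, where $u$ is the unit roundoff. This paper asks whether the prediction is true for binary rounding to nearest on fixed data, with no model for the rounding errors. For the sums $\sum_{k\le n}\omega\log k$, the statement that it holds up to a factor $O(u^{-\epsilon})$ for every $\epsilon>0$, uniformly over all precisions, $1\le\omega\le4$ and $n\le u^{-2/3}$, is shown to be equivalent to the Lindel\"of hypothesis. Unconditionally, the exponent $2/3$ cannot be raised, and the Gaussian tail of the probabilistic bounds fails for these sums. For scaled Leibniz and alternating harmonic series added to a fixed offset, finding the exponent of the worst error is equivalent to the Gauss circle problem and the Dirichlet divisor problem, respectively.
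\end{abstract}

\section{Introduction}

When $n$ positive numbers are added one at a time with unit roundoff $u$, the relative error is at most about $nu$. Errors of this size are seldom seen, and a rule of thumb associated with Wilkinson \cite{wilkinson} puts $\sqrt{n}u$ in its place. Higham and Mary \cite{hm19,hm20} derive the rule from the assumption that rounding errors are random with mean zero, and Connolly, Higham, and Mary \cite{chm} show that stochastic rounding supplies the required form of mean independence. Under this assumption, Hallman \cite{hallman} proves that with failure probability at most $\delta$ the forward error satisfies
\begin{equation}\label{eq:hallman}
|E_n|\le\frac{\lambda}{1-\lambda\sqrt{n}u}\,u\|{\bf s}_n\|_2,\qquad \lambda=\sqrt{2\log(2n/\delta)},
\end{equation}
provided that $\lambda\sqrt{n}u<1$. Here ${\bf s}_n$ is the vector of exact partial sums. Hallman and Ipsen \cite{hi} extend the analysis to other summation orders and reduce the leading factor to $\sqrt{2\log(2/\delta)}$. Later developments are surveyed in \cite{survey}.

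Most computations round to nearest, and for them \eqref{eq:hallman} is not a theorem. The experiments in \cite{hallman}, which use random data, show little difference between the two rounding modes and suggest that $\lambda\approx1$ is enough for both. On the other hand, Huskey and Hartree \cite{huskey} documented systematic rounding errors as early as 1949, and Kahan \cite{kahan} warns against treating the errors as random. Vladimirov \cite{vladimirov}, extending work of Voevodin, does prove independence of the errors for almost every quantized linear map, but he averages over the starting point. None of this says how large $\lambda$ must be when an ordinary, fixed sum is rounded to nearest.

\subsection{Contributions}
We answer this question for the sum $\omega\log n!=\sum_{k\le n}\omega\log k$ with a scale factor $1\le\omega\le4$. The smallest admissible $\lambda$ turns out to be bounded, both above and below, in terms of the maximum of the Riemann zeta function on the critical line. All results concern binary arithmetic without overflow or underflow, and the summands may be evaluated with any relative error $O(u)$.

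\begin{itemize}
\item Theorems \ref{thm:upper} and \ref{thm:lower} are structural results for nonnegative data. The first bounds the error by exponential sums of the data. The second is a converse: on a block of summands of comparable size, it recovers the exponential sum from the errors at nearby scale factors.
\item Theorem \ref{thm:zeta} is the main result. It implies that the bound $|E_n|\le C_\epsilon u^{1-\epsilon}\|{\bf s}_n\|_2$ holds for every $\epsilon>0$, uniformly in $u$, $\omega$ and $n\le u^{-2/3}$, if and only if the Lindel\"of hypothesis is true. Unconditionally, in the same range, the bound holds with $u^{71/84-\epsilon}$ in place of $u^{1-\epsilon}$, and no power of $\log(1/u)$ can serve as $\lambda$.
\item Theorem \ref{thm:random} takes $\omega$ at random and lets $u\to0$ and then $n\to\infty$. The root mean square error has the predicted order, yet the typical error is smaller, and every normalized moment of order above two diverges.
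\item Theorem \ref{thm:series} treats the scaled series for $\pi/4$ and $\log2$, added to a fixed offset. It expresses their errors through the remainders in the circle and divisor problems, and shows that the growth exponents coincide.
\end{itemize}

The number theory that we use is not new. In particular, the relation between the Lindel\"of hypothesis and cancellation in $\sum k^{it}$ is classical (see \cite{ggl,titchmarsh}), as is the relation between the Leibniz series and lattice points in a disc \cite{hcv}. To our knowledge, their equivalence with statements about floating-point errors has not been shown before. We make no progress on the conjectures themselves.

\section{Background}
This section fixes the notation and the arithmetic, and collects the facts that we need from number theory.

\subsection{Notation}
Floating-point numbers have $p$ significant bits and an unbounded exponent, and $u=2^{-p}$. For each power of two $q$ we define the \emph{binade}
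\[
B_q=[\,q/(2u),\ q/u\,).
\]
The floating-point numbers in the closure of $B_q$ are exactly the multiples of $q$ that lie there.

The exact summands are $x_k$, and the values passed to the adder are $\hat x_k$. The exact and computed partial sums are
\[
s_k=s_{k-1}+x_k,\qquad \hat s_k=\fl(\hat s_{k-1}+\hat x_k),
\]
with $\hat s_0=s_0=0$ except in Section \ref{sec:series}. We write $E_k=\hat s_k-s_k$ and ${\bf s}_n=[s_1,\ldots,s_n]$.

Let $e(\theta)=\exp(2\pi i\theta)$. The error made in rounding $\theta$ to an integer is the sawtooth function
\begin{equation}\label{eq:saw}
\rho(\theta)=\lfloor\theta+\tfrac12\rfloor-\theta=\sum_{j\ne0}\frac{(-1)^j}{2\pi ij}\,e(j\theta).
\end{equation}
The symmetric partial sums of this series are uniformly bounded, and they converge to $\rho$ off $\Z+\frac12$.

We write $A\lesssim B$ or $A=O(B)$ when $|A|\le CB$, and $A\asymp B$ when $A\lesssim B\lesssim A$. Constants may depend on the number $L$ below and on fixed exponents such as $\epsilon$, but on nothing else unless stated.

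\subsection{Models for the arithmetic and the data}
No randomness is assumed in the rounding.

\begin{model}\label{model:arith}
The function $\fl$ rounds to nearest, with any fixed rule for ties. The summands satisfy $|\hat x_k-x_k|\le Lu|x_k|$ for a constant $L\ge1$, and $u$ is below a threshold that depends only on $L$.
\end{model}

For nonnegative data, the standard analysis \cite{higham} gives
\begin{equation}\label{eq:classical}
|E_k|\le2(k+L)u\,s_k\qquad\text{when }(k+L)u\le1.
\end{equation}

\begin{model}\label{model:log}
The data are $x_k=\omega\log k$ with $1\le\omega\le4$. For each $u$ and $k$, an approximation $\hat x_k$ satisfying Model \ref{model:arith} is fixed as a measurable function of $\omega$.
\end{model}

This covers the loop \texttt{s = s + w*log(k)}, with or without a fused multiply-add, for any logarithm routine with relative error $O(u)$. For $n\ge2$ we have $s_n\asymp n\log n$ and $\|{\bf s}_n\|_2\asymp\sqrt n\,s_n$. Thus an absolute error of $u\|{\bf s}_n\|_2$ is a relative error of order $\sqrt nu$.

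Allowing real $\omega$ is only a convenience. A program that accepts floating-point $\omega$ extends to real $\omega$ by first replacing $\omega$ with $\fl(\omega)$. This increases $L$ to at most $2L+1$ and moves the exact sum by at most $us_n\le u\|{\bf s}_n\|_2$. The worst-case results of Section \ref{sec:log} therefore also hold with $\omega$ restricted to floating-point numbers.

Within a binade, the error of an addition is governed by the summand alone.

\begin{lemma}\label{lem:step}
Suppose that $\hat s_{k-1}$ is a multiple of $q$ and that $\hat s_{k-1}+\hat x_k$ lies in the closure of $B_q$. Then $\hat s_k=\hat s_{k-1}+qm$, where $m$ is an integer nearest to $\hat x_k/q$. If $\theta=x_k/q$ and $|\hat x_k-x_k|\le\eta q$, then
\begin{equation}\label{eq:sandwich}
-\rho(-\theta+\eta)-\eta\ \le\ \frac{E_k-E_{k-1}}q\ \le\ \rho(\theta+\eta)+\eta .
\end{equation}
Moreover, the middle term differs from $\rho(\theta)$ by at most $1+\eta$, and it equals $\rho(\theta)$ if $\dist(\theta,\Z+\frac12)>\eta$.
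\end{lemma}
\begin{proof}
The first claim follows from the description of the floating-point numbers in $B_q$. Hence $(E_k-E_{k-1})/q=m-\theta$. Since $\hat x_k/q\le\theta+\eta$, we have $m\le\lfloor\theta+\eta+\frac12\rfloor$, which is the upper bound. The lower bound is the same inequality for $-m$ and $-\theta$. Finally, $|m-\theta|\le\frac12+\eta$, and $m=\lfloor\theta+\frac12\rfloor$ if $[\theta-\eta,\theta+\eta]$ contains no point of $\Z+\frac12$.
\end{proof}

\subsection{Number theory}
Every translate of $\rho$ is an average of centered indicator functions of arcs of $\R/\Z$. The Erd\H os--Tur\'an inequality \cite[Chapter 1]{montgomery} therefore takes the following form.

\begin{lemma}[Erd\H os--Tur\'an inequality]\label{lem:ET}
For a finite set $I$, real numbers $\theta_k$ and $c$, and any $H\ge1$,
\[
\Big|\sum_{k\in I}\rho(\theta_k+c)\Big|\lesssim\frac{|I|}H+\sum_{1\le j\le H}\frac1j\Big|\sum_{k\in I}e(j\theta_k)\Big|.
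\]
\end{lemma}

Define
\[
Z(T)=\max_{|t|\le T}|\zeta(\tfrac12+it)|,\qquad \mu=\inf\{a: Z(T)=O(T^a)\},
\]
and note that $Z(T)\ge|\zeta(\frac12)|>1$. The \emph{Lindel\"of hypothesis} is the statement that $\mu=0$. Bourgain \cite{bourgain} proves that $\mu\le13/84$, and Soundararajan \cite{sound} proves that
\begin{equation}\label{eq:sound}
\max_{T\le t\le2T}|\zeta(\tfrac12+it)|\ge\exp\Big((1+o(1))\sqrt{\log T/\log\log T}\Big).
\end{equation}
We also use two textbook estimates \cite[Chapters 4 and 5]{titchmarsh}. The first is $\zeta(\sigma+it)\lesssim|t|^{1/2}$ for $\sigma\ge\frac12$ and $|t|\ge2$. The second, a consequence of the approximate functional equation, is
\begin{equation}\label{eq:afe}
|\zeta(\tfrac12+it)|\le2\,\Big|\sum_{k\le\sqrt{t/2\pi}}k^{-1/2+it}\Big|+O(1),\qquad t\ge2\pi.
\end{equation}
The next lemma is standard. We include a proof in order to have the dependence on $Z$.

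\begin{lemma}\label{lem:zetasum}
For $x\ge1$ and $t>0$,
\[
\Big|\sum_{k\le x}k^{it}\Big|\lesssim\frac xt+\sqrt x\,\log(2x)\,Z(x+2t).
\]
\end{lemma}
\begin{proof}
Let $w$ equal $1$ on $(0,x]$, decrease linearly to $0$ at $x+\sqrt x$, and vanish afterward. Replacing the sum by $\sum_kw(k)k^{it}$ changes it by $O(\sqrt x)$. The Mellin transform of $w$ is $\tilde w(z)=x^{-1/2}\int_x^{x+\sqrt x}y^z z^{-1}\,dy$, so that
\[
|\tilde w(z)|\lesssim x^{\operatorname{Re}z}\min\big(|z|^{-1},\sqrt x\,|z|^{-2}\big),\qquad \tfrac12\le\operatorname{Re}z\le2.
\]
Mellin inversion on $\operatorname{Re}z=2$ and a shift of the contour give
\[
\sum_kw(k)k^{it}=\tilde w(1+it)+\frac1{2\pi}\int_\R\zeta\big(\tfrac12+i(v-t)\big)\,\tilde w(\tfrac12+iv)\,dv .
\]
The first term is $O(x/t)$. The range $|v|\le x+t$ contributes $O(\sqrt x\log(2x)Z(x+2t))$. Outside that range the integrand is $O(x|v|^{-3/2})$, which contributes $O(\sqrt x)$.
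\end{proof}

A \emph{Steinhaus random multiplicative function} is a completely multiplicative function whose values at the primes are independent and uniform on the unit circle. Harper \cite{harper} proves the following.

\begin{lemma}[Harper]\label{lem:harper}
If $f$ is a Steinhaus random multiplicative function, then for large $x$,
\[
\E\Big|\sum_{k\le x}f(k)\Big|\asymp\frac{\sqrt x}{(\log\log x)^{1/4}}.
\]
\end{lemma}

\section{Structural upper bound}
For nonnegative data the computed sums are nondecreasing. Hence, for each power of two $q$, the set
\[
I_q=\{1\le k\le n:\ \hat s_{k-1}\in B_q\text{ and }\hat s_k\in B_q\}
\]
is an interval of integers. If $k\in I_q$, then $\hat s_{k-1}+\hat x_k\in B_q$ because rounding is monotone, and Lemma \ref{lem:step} applies. Summing over the binades gives our first bound.

\begin{theorem}\label{thm:upper}
Let $x_1,\ldots,x_n\ge0$, and assume Model \ref{model:arith}. Then for any numbers $H_q\ge1$,
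\[
|E_n|\lesssim nu\max_kx_k+\sum_qq\left(\frac{|I_q|}{H_q}+\sum_{1\le j\le H_q}\frac1j\Big|\sum_{k\in I_q}e(jx_k/q)\Big|\right).
\]
\end{theorem}
\begin{proof}
Sum \eqref{eq:sandwich} over $k\in I_q$ with $\eta=Lu\max_kx_k/q$, and apply Lemma \ref{lem:ET} to each side. This produces the term indexed by $q$, together with $q\eta|I_q|$. The latter quantities add up to at most $Lnu\max_kx_k$.

Now let $k$ belong to no $I_q$. Then $|E_k-E_{k-1}|\le u\hat s_k+Lux_k$, and $\hat s_k$ is either zero or the first computed sum in its binade. These $\hat s_k$ add up to at most $4\hat s_n$. Since $\hat s_{k-1}$ is itself a floating-point number, the $k$-th rounding error is at most $\hat x_k$, and so $\hat s_n\le2\sum_k\hat x_k\lesssim n\max_kx_k$.
\end{proof}

\section{Structural lower bound}
Theorem \ref{thm:upper} leaves open the possibility that the harmonics $j=1,2,\ldots$ cancel, so that the error is small while the exponential sums are large. We show that this cannot happen throughout an interval of scale factors. The idea is to view the error as a signal in the variable $\omega$. If the summands are within a factor $3/2$ of one another, the first harmonics occupy a frequency band that contains no higher harmonic, and a band-pass filter extracts them.

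\begin{theorem}\label{thm:lower}
Let $x_k=\omega g_k$ with $g_k\ge0$, and assume Model \ref{model:arith}. Let $I=\{a+1,\ldots,b\}$, and suppose that $0<G\le g_k\le\frac32G$ for $k\in I$. Let $q$ be a power of two and $0<w<\omega_0$. Suppose that whenever $|\omega-\omega_0|\le w$,
\[
I\subseteq I_q,\qquad |\hat x_k-x_k|\le\eta q\ \ (k\in I),\qquad |E_b-E_a|\le Mq .
\]
Then
\[
\Big|\sum_{k\in I}e(\omega_0g_k/q)\Big|\lesssim M+|I|\Big(\eta+\frac q{Gw}\Big).
\]
\end{theorem}
\begin{proof}
We may assume that $\eta\le1$. Put $\gamma_k=g_k/G\in[1,\frac32]$ and $A=Gw/q$. For real $v$ define
\[
\theta_k(v)=\omega_0g_k/q+\gamma_kv,\qquad F(v)=\sum_{k\in I}\rho(\theta_k(v)),
\]
and let $Y(v)$ count the $k\in I$ with $\dist(\theta_k(v),\Z+\frac12)\le\eta$. If $|v|\le A$, then $\omega=\omega_0+vq/G$ is within $w$ of $\omega_0$, and $x_k/q=\theta_k(v)$. Lemma \ref{lem:step} then gives
\begin{equation}\label{eq:Fbound}
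|F(v)|\le M+2Y(v),\qquad|v|\le A.
\end{equation}

Fix a Schwartz function $K$ whose transform $\widehat K(\xi)=\int K(v)e(\xi v)\,dv$ equals $1$ on $[1,\frac32]$ and vanishes outside $(0,2)$. Then $\widehat K(j\gamma_k)$ is $1$ for $j=1$ and $0$ for every other integer $j$. By \eqref{eq:saw} and dominated convergence,
\[
\int_\R K(v)F(v)\,dv=-\frac1{2\pi i}\sum_{k\in I}e(\omega_0g_k/q).
\]

It remains to estimate the integral. The range $|v|>A$ contributes $O(|I|/A)$, because $|F|\le|I|$. On any unit interval of $v$, each $\theta_k(v)$ is within $\eta$ of $\Z+\frac12$ on a set of measure $O(\eta)$. Therefore $\int|K|Y\lesssim\eta|I|$, and by \eqref{eq:Fbound} the range $|v|\le A$ contributes $O(M+\eta|I|)$.
\end{proof}

\section{Bounds for sums of logarithms}\label{sec:log}
Under Model \ref{model:log} the exponential sums of the last two sections have the form $\sum k^{it}$. To compare them with \eqref{eq:hallman}, define
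\[
\Lambda(U)=1+\sup\left\{\frac{|E_n|}{u\|{\bf s}_n\|_2}:\ \frac1u\le U,\ \ 2\le n\le u^{-2/3},\ \ 1\le\omega\le4\right\}.
\]
Up to the added $1$, this is the least $\lambda$ for which $|E_n|\le\lambda u\|{\bf s}_n\|_2$ holds throughout the family in all precisions up to $\log_2U$ bits.

\begin{theorem}\label{thm:zeta}
Assume Models \ref{model:arith} and \ref{model:log}. There is a constant $C$, depending only on $L$, such that for all large $U$ and $T$,
\begin{align}
\Lambda(U)&\le C(\log U)^2\,Z(CU),\label{eq:LamZ}\\
Z(T)&\le C(\log T)\,\Lambda\big(CT^{3/2}\log T\big).\label{eq:ZLam}
\end{align}
\end{theorem}
\begin{proof}
We begin with \eqref{eq:LamZ}. Let $1/u\le U$ and $n\le u^{-2/3}$. By \eqref{eq:classical}, $\hat s_k\asymp k\log k$ for $2\le k\le n$. If $I_q$ is not empty and $N$ is its largest element, it follows that $q\asymp uN\log N$. Take $H_q=\sqrt N$ in Theorem \ref{thm:upper}. For $j\le\sqrt N$ we have $e(jx_k/q)=k^{it}$ with $t=2\pi j\omega/q$, and $N+2t\lesssim1/u$. Lemma \ref{lem:zetasum} gives
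\[
\Big|\sum_{k\in I_q}e(jx_k/q)\Big|\lesssim\frac{Nq}j+\sqrt N\,(\log N)\,Z(CU).
\]
The term indexed by $q$ in Theorem \ref{thm:upper} is therefore at most a constant times
\[
q\sqrt N\Big(1+\sqrt Nq+(\log N)^2Z(CU)\Big).
\]
Here $\sqrt Nq\lesssim uN^{3/2}\log N\le\log U$. The values of $q$ that occur add up to $O(un\log n)$, and hence
\[
|E_n|\lesssim un^{3/2}(\log n)(\log U)^2Z(CU)\lesssim u\|{\bf s}_n\|_2(\log U)^2Z(CU).
\]

For \eqref{eq:ZLam}, let $2\pi\le t\le T$ and write $\Lambda=\Lambda(CT^{3/2}\log T)$. We claim that for every integer $N\le\sqrt t$ and every interval of integers $J\subseteq(N,2N]$,
\begin{equation}\label{eq:claim}
\Big|\sum_{k\in J}k^{it}\Big|\lesssim\sqrt N\,\Lambda .
\end{equation}
This is trivial for bounded $N$, so let $N$ be large. Choose a power of two $q$ and a number $\omega_0\in[\frac32,3)$ with $\omega_0/q=t/(2\pi)$. Then $e(\omega_0(\log k)/q)=k^{it}$.

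Put $\sigma_k=\omega_0\log k!$. For $N\le k\le2N$ we have $\sigma_k\asymp N\log N$. Thus $J$ splits into $O(1)$ intervals $J'$, on each of which $\sigma_k$ stays in a single range $[2^h,2^{h+1})$. For a given $J'$, \emph{choose the precision} so that this range is $B_q$. That is, take
\[
u=2^{-h-1}q\asymp\frac1{tN\log N}.
\]
Since $N^2\le t\le T$, we have $1/u\le CT^{3/2}\log T$ and $2N\le u^{-1/3}$. The definition of $\Lambda$ therefore applies to all $E_k$ with $k\le2N$.

Let $w=1/N$ and $|\omega-\omega_0|\le w$, so that $1\le\omega\le4$. By \eqref{eq:classical}, for $N\le k\le2N$,
\[
|\hat s_k-\sigma_k|\le|E_k|+w\log k!\lesssim uN^2\log N+\log N\lesssim\log N .
\]
Consecutive $\sigma_k$ differ by at least $\log N$. After $O(1)$ indices are deleted from each end of $J'$, what remains is either empty or an interval $I=\{a+1,\ldots,b\}$ that lies in $I_q$ for all these $\omega$.

Apply Theorem \ref{thm:lower} with $g_k=\log k$ and $G=\log N$. Because $q\asymp uN\log N$, we may take $\eta\lesssim1/N$ and
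\[
M=2\Lambda\max_\omega u\|{\bf s}_{2N}\|_2/q\lesssim\sqrt N\,\Lambda .
\]
Also $|I|\,q/(Gw)\lesssim N^2/t\le1$. This proves \eqref{eq:claim}.

By partial summation, $\sum_{k\in J}k^{-1/2+it}\lesssim\Lambda$. Apart from its first term, the sum in \eqref{eq:afe} consists of $O(\log T)$ such pieces. Thus $\zeta(\frac12+it)\lesssim\Lambda\log T$. Negative $t$ follow by conjugation, and $|t|<2\pi$ is trivial.
\end{proof}

\begin{corollary}\label{cor:lindelof}
Assume Models \ref{model:arith} and \ref{model:log}. In the following bounds, $u$, $\omega\in[1,4]$ and $2\le n\le u^{-2/3}$ are arbitrary.
\begin{enumerate}
\item The bound $|E_n|\lesssim u^{1-\epsilon}\|{\bf s}_n\|_2$ holds for every $\epsilon>0$ if and only if the Lindel\"of hypothesis is true. More precisely, $\inf\{a:\Lambda(U)=O(U^a)\}$ lies between $2\mu/3$ and $\mu$.
\item Unconditionally, $|E_n|\lesssim u^{71/84-\epsilon}\|{\bf s}_n\|_2$ for every $\epsilon>0$.
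\item Unconditionally, $\Lambda(U)\ge\exp\big(\frac12\sqrt{\log U/\log\log U}\big)$ for all large $U$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first part is immediate from Theorem \ref{thm:zeta}, and the second follows from it because $\mu\le13/84$. For the third, take $T=\sqrt U$ in \eqref{eq:ZLam} and use \eqref{eq:sound} on $[T/2,T]$.
\end{proof}

The restriction on $n$ is necessary. Beyond $u^{-2/3}$, the position of $x_k$ on the rounding grid moves so slowly that long runs of errors share a sign. This mechanism is known from numerical integration \cite{barad,huskey}.

\begin{proposition}\label{prop:range}
Assume Models \ref{model:arith} and \ref{model:log}, and fix $\beta\in(\frac23,1)$. For all sufficiently small $u$ and every $\omega\in[1,4]$, there is a $k$ with $2\le k\le u^{-\beta}$ and $|E_k|\gtrsim u^{1-3\beta/2}\cdot u\|{\bf s}_k\|_2$.
\end{proposition}
\begin{proof}
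Let $n=\lfloor u^{-\beta}\rfloor$. By \eqref{eq:classical}, some $I_q$ with $q\asymp un\log n$ contains at least a constant times $n$ consecutive indices from $(n/2,n]$. As $u\to0$ we have $q\to0$ and $nq\to\infty$. On these indices $x_k/q$ increases in steps of order $1/(nq)$, through a total distance of order $1/q$. Hence its fractional part lies in $[\frac18,\frac38]$ on a run of order $nq$ consecutive indices. By Lemma \ref{lem:step} with $\eta\lesssim1/n$, each step of the run lowers the error by at least $q/8$. At one end of the run, $|E_k|\gtrsim nq^2\gtrsim n^{3/2}u\cdot u\|{\bf s}_n\|_2$.
\end{proof}

\subsection{Commentary}
Part 2 of Corollary \ref{cor:lindelof} improves the classical bound \eqref{eq:classical} by a power of $u$ when $n=u^{-\beta}$ with $13/42<\beta\le2/3$. Also, the proof of \eqref{eq:ZLam} uses only $n\le u^{-1/3}$. The square-root rule in that shorter range therefore implies the Lindel\"of hypothesis, and with it the rule up to $u^{-2/3}$.

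Part 3 separates the two rounding modes. There are about $1/u$ floating-point values of $\omega$. Under stochastic rounding, \eqref{eq:hallman} and a union bound over these values, over $n$ and over the precisions give $\Lambda(U)\lesssim\sqrt{\log U}$ with probability at least $1-1/U$. Under rounding to nearest, $\Lambda(U)$ outgrows every power of $\log U$. In particular, \eqref{eq:hallman} cannot be rescued by reading $\delta$ as the proportion of floating-point $\omega$ for which it fails, since the choice $\delta=u/2$ would allow no exceptions.

\section{Bounds for a random scale factor}
The exceptional scale factors in Corollary \ref{cor:lindelof} might be very rare. One could still hope that the errors are nearly Gaussian for a random $\omega$, at least in high precision. As in \cite{vladimirov}, an equidistribution argument identifies their limiting law. Here, however, the identity $\log kl=\log k+\log l$ survives in the limit and keeps the errors dependent.

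\begin{theorem}\label{thm:random}
Assume Models \ref{model:arith} and \ref{model:log}. Let $\omega$ be uniform on $[1,4]$, and let $V=|E_n|/(u\|{\bf s}_n\|_2)$. There are constants $c,C>0$ such that for all large $n$,
\[
c\le\liminf_{u\to0}\E V^2\le\limsup_{u\to0}\E V^2\le C.
\]
On the other hand, for every $r>2$,
\[
\lim_{n\to\infty}\limsup_{u\to0}\E V=0\qquad\text{and}\qquad\lim_{n\to\infty}\liminf_{u\to0}\E V^r=\infty .
\]
\end{theorem}
\begin{proof}
Fix $n$. For $2\le k\le n$ let $b_k$ be the power of two with $b_k/2\le s_k<b_k$. Then $b_k\asymp k\log k$ and $\|{\bf s}_n\|_2\asymp\sqrt n\,b_n$. By \eqref{eq:classical}, $V$ is bounded in terms of $n$ and $L$, and all the $\hat s_k$ lie in the same binades as the $s_k$ except on a set of $\omega$ whose measure tends to zero with $u$. We may ignore that set.

The union of the intervals $I_q$ is then $\mathcal K=\{3\le k\le n:b_{k-1}=b_k\}$, and the spacing at $k\in\mathcal K$ is $q=ub_k$. As in the proof of Theorem \ref{thm:upper}, the other indices contribute $O(ub_n)$ to $E_n$. Choose a power of two $b$, depending only on $n$, that exceeds every $b_k$. Define the positive integers $a_k=b/b_k$ and the phases $\phi(k)=\omega(\log k)/(ub)\bmod1$. Lemma \ref{lem:step}, with $\eta\le C_1/k$ for a constant $C_1$, gives
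\begin{equation}\label{eq:WY}
\Big|\frac{E_n}{ub_n}-W\Big|\lesssim1+Y,\qquad W=\sum_{k\in\mathcal K}\frac{b_k}{b_n}\,\rho(a_k\phi(k)),
\end{equation}
where $Y$ counts the $k\in\mathcal K$ with $\dist(a_k\phi(k),\Z+\frac12)\le C_1/k$.

The logarithms of the primes are linearly independent over $\mathbb Q$. By the Riemann--Lebesgue lemma, as $u\to0$ the values of $\phi$ at the primes up to $n$ converge, jointly with $\omega$, to independent uniform variables on $\R/\Z$ that are independent of $\omega$. The remaining values are determined by $\phi(kl)=\phi(k)+\phi(l)$. The variables $W$ and $Y$ are bounded and almost everywhere continuous functions of $\omega$ and these phases, so their moments converge. We now work with the limiting law and condition on $\omega$. All estimates are uniform in $\omega$.

Each $a_k\phi(k)$ is uniform. Two of them, with indices $k$ and $l$, are independent unless $k$ and $l$ are powers of a common integer. There are $O(\sqrt n\log n)$ such pairs with $k\ne l$, since one member must be a perfect power. Therefore
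\begin{equation}\label{eq:second}
\E W^2=\frac1{12}\sum_{k\in\mathcal K}\frac{b_k^2}{b_n^2}+O(\sqrt n\log n)\asymp n,\qquad \E Y^2\lesssim\sqrt n\log n .
\end{equation}
With \eqref{eq:WY}, this proves the claim about $\E V^2$.

Next, split the series \eqref{eq:saw} at $|j|=H$, and write $W=W'+W''$ for the parts with $|j|\le H$ and $|j|>H$. The tail of the series is uniformly bounded, has mean zero, and has mean square $O(1/H)$. The count used in \eqref{eq:second} gives
\[
\E(W'')^2\lesssim n/H+\sqrt n\log n .
\]
The set $\mathcal K$ is a union of intervals, one for each value of $b_k$, and the weights $b_k/b_n$ of these intervals add up to at most $2$. On each interval $a_k$ is a constant $a$, and $k\mapsto e(ja\phi(k))$ is a Steinhaus random multiplicative function for every $j\ne0$. A sum over an interval is a difference of two initial sums, so Lemma \ref{lem:harper} gives
\[
\E|W'|\lesssim\frac{\sqrt n\,\log(2H)}{(\log\log n)^{1/4}} .
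\]
Letting $n\to\infty$ and then $H\to\infty$ shows that $\E|W|=o(\sqrt n)$. By \eqref{eq:WY} and \eqref{eq:second}, the claim about $\E V$ follows. The last claim is a consequence of H\"older's inequality,
\[
\E V^2\le(\E V)^{(r-2)/(r-1)}\,(\E V^r)^{1/(r-1)}.\qedhere
\]
\end{proof}

In the limit $u\to0$, the probabilistic bounds of \cite{hm20,hi} would say that $V\lesssim\sqrt{\log(2/\delta)}$ with failure probability at most $\delta$. Theorem \ref{thm:random} rules out even $V\lesssim\delta^{-a}$ with $a<\frac12$, uniformly in $n$ and $\delta$, because such a bound would control the moments of order $2<r<1/a$. The exponent $a=\frac12$ given by Chebyshev's inequality is thus the best possible in this limit.

\section{Two alternating series}\label{sec:series}
For some series the computed sum can be identified almost exactly. Consider $\sum_k\chi(k)/k$ for the two periodic sequences
\[
\chi=(1,0,-1,0,\ldots)\qquad\text{and}\qquad\chi=(1,-1,1,-1,\ldots).
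\]
These are the Leibniz series for $\pi/4$ and the alternating harmonic series for $\log2$. Let $r_2(m)$ be the number of representations of $m$ as a sum of two squares, $d(m)$ the number of divisors of $m$, and $\gamma$ Euler's constant. The circle problem and the divisor problem ask for the growth exponents of
\[
P(X)=\sum_{1\le m\le X}r_2(m)-\pi X,\qquad \Delta(X)=\sum_{1\le m\le X}d(m)-X\log X-(2\gamma-1)X .
\]
We start the accumulator at $8$, so that one binade holds the partial sums for every scale factor.

\begin{theorem}\label{thm:series}
Let $s_0=\hat s_0=8$ and $x_k=\omega\chi(k)/k$ with $1\le\omega\le4$, and assume Model \ref{model:arith}. Put $q=16u$ and $X=\omega/q$. Then $\hat s_k$ is eventually constant, and for every $\epsilon>0$ the limiting error satisfies
\[
\frac{E_\infty}q=O(X^\epsilon)+
\begin{cases}
\frac14\big(P(2X)-P(X)\big)&\text{for the Leibniz series},\\[2pt]
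\Delta(2X)-3\Delta(X)+2\Delta(X/2)&\text{for the alternating harmonic series}.
\end{cases}
\]
For any $\alpha\in(0,1)$, the bound $\sup_\omega|E_\infty|\lesssim u^{1-\alpha-\epsilon}$ holds for every $\epsilon>0$ if and only if $P(X)$, respectively $\Delta(X)$, is $O(X^{\alpha+\epsilon})$ for every $\epsilon>0$.
\end{theorem}
\begin{proof}
Define
\[
m_k=\lfloor X/k+\tfrac12\rfloor=\lfloor2X/k\rfloor-\lfloor X/k\rfloor .
\]
Since $uX\le\frac14$, we have $|\hat x_k/q-\chi(k)X/k|\le L/(4k)$. Any integer nearest to $\hat x_k/q$ is therefore $\chi(k)m_k+O(1)$. It equals $\chi(k)m_k$ unless $|2X-jk|\le L/2$ for some odd $j$. An exceptional $k$ of this kind divides one of at most $L+1$ positive integers near $2X$, so the divisor bound shows that there are $O(X^\epsilon)$ of them.

Suppose that the additions before the $k$-th have their exact results in $B_q=[8,16)$. By Lemma \ref{lem:step},
\[
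\hat s_{k-1}+\hat x_k=8+q\sum_{j\le k}\chi(j)m_j+O(qX^\epsilon).
\]
The $m_j$ are nonincreasing and the nonzero values of $\chi$ alternate. The middle term therefore lies between $q(m_1-m_2)\ge\omega/2-q$ and $qm_1\le\omega+q$. For small $u$ the $k$-th result also lies in $B_q$, and by induction all of them do. For $k>2X+L$ we have $m_k=0$ and $k$ is not exceptional. The computed sums are thus eventually equal to
\[
8+q\big(A(2X)-A(X)\big)+O(qX^\epsilon),\qquad A(X)=\sum_k\chi(k)\lfloor X/k\rfloor .
\]

For the Leibniz series, Jacobi's formula $r_2(m)=4\sum_{k\mid m}\chi(k)$ gives $A(X)=\frac14(\pi X+P(X))$. For the alternating harmonic series, separating the even $k$ gives
\[
A(X)=\sum_{m\le X}d(m)-2\sum_{m\le X/2}d(m)=X\log2+\Delta(X)-2\Delta(X/2).
\]
Since $qX=\omega$, the main terms reproduce the exact sums, and the formulas for $E_\infty$ follow.

Bounds for $P$ and $\Delta$ now give bounds for $E_\infty$. For the converse, note that $X\asymp1/u$ and that $X$ takes every large real value as $u$ and $\omega$ vary. In the first case we obtain $P(2X)-P(X)=O(X^{\alpha+\epsilon})$. Summing this over $X/2,X/4,\ldots$ gives $P(X)=O(X^{\alpha+\epsilon})$.

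In the second case let $D(X)=\Delta(2X)-\Delta(X)$. We obtain $D(X)-2D(X/2)=O(X^{\alpha+\epsilon})$. Dirichlet's bound $\Delta(X)=O(\sqrt X)$ shows that $D(X)/X\to0$. Hence, if $\alpha+\epsilon<1$,
\[
D(X)=-\sum_{j\ge1}2^{-j}\big(D(2^jX)-2D(2^{j-1}X)\big)=O(X^{\alpha+\epsilon}).
\]
We finish as in the first case.
\end{proof}

\subsection{Commentary}
Huxley \cite{huxley} proves that $\alpha=131/416$ is admissible in both problems, and Hardy \cite{hardy15,hardy16} proves that no $\alpha<\frac14$ is. Both errors are therefore $O(u^{0.685})$, and the two classical conjectures say precisely that they are $O(u^{3/4-\epsilon})$. The computed sum keeps changing for a number of terms of order $1/u$, at which point $u\|{\bf s}_n\|_2\asymp u^{1/2}$. Here rounding to nearest is provably more accurate than the probabilistic estimate, by a power of $u$.

The plain Leibniz series gives an identity that can be checked by hand. Take $s_0=0$, $\omega=1$, exact terms and $p\ge4$. The first addition is exact, and the later ones take place in $[\frac12,1]$, where $q=u$ and $X=2^p$. No ties occur, so the computed sum is $u(A(2X)-A(X))$. The lattice points $(a,b)$ with $a^2+b^2\le2X$ and $a+b$ even correspond to all the lattice points in the disc of radius $\sqrt X$. Those with $a+b$ odd correspond to the points of $(\Z+\frac12)^2$ in that disc. Consequently
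\[
\hat s_\infty=2^{-p}\,\#\big\{(i,j)\in\Z_{\ge0}^2:\ (i+\tfrac12)^2+(j+\tfrac12)^2\le2^p\big\}.
\]
For $p=4$, the rounded terms in units of $1/16$ are $16,-5,3,-2,2,-1$, followed by ten terms $\pm1$ that cancel. Their sum is $13$, and the quarter disc contains $4+4+3+2=13$ points.

\section{Conclusions}
We have bounded the round-to-nearest error of a nonnegative sum by exponential sums of the data, and proved a converse for blocks of comparable summands. For the sums $\omega\log n!$ with $1\le\omega\le4$, these bounds determine the status of three features of the probabilistic theory. The square-root growth rate, up to a factor $u^{-\epsilon}$ and for $n\le u^{-2/3}$, is equivalent to the Lindel\"of hypothesis. The Gaussian tail is false. The range of validity cannot extend to any larger power of $1/u$, although for stochastic rounding it reaches almost to $u^{-2}$. Any general proof of Wilkinson's rule that is uniform over a class of data containing these sums would therefore prove the Lindel\"of hypothesis.

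The results are asymptotic, and we have not computed the constants. The converse implications need an interval of scale factors, and we do not know what the rule for $\omega=1$ alone would imply. It would also be useful to know whether Theorem \ref{thm:random} persists when $n$ grows like a power of $1/u$.

\end{document}
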